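# One Easy Mini-Batch Can End Training: Sharp Loss Floors for the VAV Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vector Auxiliary Variable (VAV) method of Zhang, Moya and Lin scales each stochastic gradient step by a dissipating variable $r$ that tracks $\sqrt{\text{loss}+c}$. We show that one mini-batch with unusually small loss can limit all later progress. Throughout, batches are independent, and learning rates are bounded and chosen before the current batch is drawn. For smooth positive losses, the expected future decrease of $\sqrt{\text{loss}+c}$ is at most a constant times the current size of $r$. With the default $c=0$, the logistic loss therefore stays bounded away from zero almost surely on almost every separable set of $N$ points in $\mathbb R^n$, for every batch size $b\le N-n$. For a fixed separable distribution in the unit ball whose boundary layers of width $y$ have mass of order $y^\kappa$, the best loss ever reached is at least $\exp(-O(b^{1/(1+\kappa)}))$, with probability tending to one as $b\to\infty$. For constant learning rates $\eta\le1$ and relaxation parameter $\psi\ge4/5$, we prove a matching upper bound and show that the smallest shift $c$ restoring convergence has the same exponential order. In this range we also find the exact constant in the exponent for $c=0$ and uniform data on a ball centered on the main diagonal.

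## 1 Introduction

Loss values are a cheap source of information for adapting a learning rate, since they are computed along with the gradient. In mini-batch training they are also random, and a method that remembers them can be governed by their extremes. This paper determines what that memory costs in the VAV method [1].

### 1.1 Problem Setting

We study

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\mathbb E f(x;\xi),\tag{1}$$

where $\xi$ is a mini-batch. At step $t$ the method observes $f(x_t;\xi_t)$ and $G_t=\nabla f(x_t;\xi_t)$. Our main interest is the case $\inf f=0$, and our measure of success is $\inf_{t\ge0}f(x_t)$. A lower bound on this quantity holds however long the method runs.

Zhang, Moya and Lin report two difficulties in this regime [1, Section 6.2]. The variable $r$ misbehaves near zero loss, which they attribute to rounding errors, and small batches make $r$ fall too quickly. They suggest a larger batch or a positive shift $c$, without quantifying either. We ask whether the failure occurs in exact arithmetic, and how large the batch or the shift must be.

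### 1.2 Previous Works

The scalar auxiliary variable (SAV) scheme comes from [2] and its relaxation from [3]. The idea entered optimization through AEGD [4], followed by relaxed scalar [5] and elementwise [6] methods. Recent extensions treat general energy functions [7] and curvature corrections with momentum [8]. The full-batch analyses obtain convergence from a positive lower bound on $r$. In particular, [4, Lemma 3.7] compares the increments of $r$ and $\sqrt{f+c}$ to bound $r$ from below. Our first theorem is a stochastic comparison in the opposite direction.

The stochastic bounds [4, Theorem 4.3] and [1, Theorem 4.2] concern unrelaxed schemes. They depend on the final value of $r$ and assume that the shifted loss is bounded away from zero. That assumption excludes the default $c=0$ when $\inf f=0$. To our knowledge, no lower bound on the loss reached by the relaxed mini-batch method was known.

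SGD with a small constant learning rate drives the logistic loss to zero on finite separable data for every batch size [10], and it has no loss floor on bounded distributions with a margin [11]. Known failures of other adaptive methods come from rare large gradients [12] or from correlation between the step size and the gradient [13]. The failure studied here comes from rare small losses.

### 1.3 Our Contribution

- **A Limit on Future Progress:** For smooth positive losses, convex or not, $r$ bounds the expected remaining decrease of $\sqrt{f+c}$ (Theorem 4.1).
- **Almost Sure Failure:** With $c=0$ and batch size at most $N-n$, the logistic loss stays bounded away from zero on almost every separable data set (Theorem 4.2).
- **Sharp Batch Size and Shift:** Under a boundary-mass condition on a separable distribution, we bound the loss floor and the critical shift for large batches. The bounds match in exponential order for constant $\eta\le1$ and $\psi\ge4/5$ (Theorem 4.3).
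- **An Exact Constant:** For the same parameters, $c=0$, and a uniform ball whose center is spread evenly over the auxiliary variables, we compute the limiting exponent (Theorem 5.1).

## 2 VAV Method

Split the coordinates into $k$ blocks, and write $v_i$ for block $i$ of a vector $v$. The choice $k=n$ is VAV, and $k=1$ is the relaxed scalar method. Fix $c\ge0$ and $\psi\in(0,1)$; the defaults in [1] are $c=0$ and $\psi=0.95$. Put

$$F(x)=\sqrt{f(x)+c},\qquad \tilde F_t=\sqrt{f(x_t;\xi_t)+c},\qquad \Delta_t=x_{t+1}-x_t.$$

Starting from $r_{0,i}=\tilde F_0$, the method is

$$\begin{aligned}
\Delta_{t,i}&=-\eta_t\frac{\tilde r_{t+1,i}}{\tilde F_t}G_{t,i},\qquad
\tilde r_{t+1,i}=r_{t,i}+\frac{\langle G_{t,i},\Delta_{t,i}\rangle}{2\tilde F_t},\\
r_{t+1,i}&=\omega\,\tilde r_{t+1,i}+(1-\omega)\tilde F_{t+1},
\end{aligned}\tag{2}$$

where $\omega$ is the least number in $[0,1]$ for which

$$r_{t+1,i}^2\le s_{t+1,i}^2:=\tilde r_{t+1,i}^2+\frac{\psi}{\eta_t}\|\Delta_{t,i}\|^2.$$

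These are the defining equations in [1, Section 2]. The pseudocode there prints a different formula for $\tilde r$, and we follow the equations.

If $\tilde F_{t+1}\le s_{t+1,i}$, then $\omega=0$. Otherwise the constraint is active. So, with $s_{0,i}=\infty$ and $q_{t,i}=\eta_t\|G_{t,i}\|^2/(2\tilde F_t^2)$, the method reads

$$r_{t,i}=\min\{s_{t,i},\tilde F_t\},\qquad
\Delta_{t,i}=-\frac{\eta_t r_{t,i}}{(1+q_{t,i})\tilde F_t}G_{t,i},\qquad
s_{t+1,i}=r_{t,i}\frac{\sqrt{1+2\psi q_{t,i}}}{1+q_{t,i}}.\tag{3}$$

Full-batch relaxation is written as a minimum in [8], following [9]. Two consequences of (3) are

$$r_{t,i}^2\le c+\min_{j\le t}f(x_j;\xi_j),\tag{4}$$

$$\|\Delta_{t,i}\|^2\le\frac{\eta_t}{1-\psi}\left(r_{t,i}^2-r_{t+1,i}^2\right).\tag{5}$$

The first explains the lower-bound property observed empirically in [1]. The second is the dissipation law.

## 3 Discussion of the Algorithm

This section is heuristic and is not used in the proofs.

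The effective learning rate is about $\eta\rho$, where $\rho=r/F$. By (4), a batch with $\tilde F_t=\theta F(x_t)$ lowers $\rho$ to at most $\theta$ in every block. Since $r$ never increases, $\rho$ can recover only if $F$ falls faster than $r$.

Suppose that all blocks share the same ratio $\rho$ and the same small $q$. In a typical step, $r$ loses a fraction $(1-\psi)q$ and $F$ loses a fraction $k\rho q$. Recovery therefore requires

$$\rho>\frac{1-\psi}{k}.$$

For $k=1$ and the default parameters, this threshold corresponds to a batch whose loss is $1/400$ of the mean. Under the logistic loss, such batches become more likely during training, because the loss concentrates on the examples nearest the decision boundary.

## 4 Theoretical Analysis

All proofs are in Appendix A. We begin with three general assumptions.

- **(A.1) Independent unbiased batches:** The $\xi_t$ are i.i.d., with $\mathbb Ef(x;\xi)=f(x)$ and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$.
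- **(A.2) Smooth positive losses:** Each $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient, and $f(\cdot\,;\xi)+c>0$.
- **(A.3) Bounded learning rates:** $\eta_t\in(0,\eta]$ is a function of $\xi_0,\dots,\xi_{t-1}$. The bound $\eta$ is arbitrary.

Define

$$\lambda=\inf_{0<q\le\eta L}\frac1q\left(1-\frac{\sqrt{1+2\psi q}}{1+q}\right).\tag{6}$$

Then $\frac{1-\psi}{1+\eta L}\le\lambda\le1-\psi$. Moreover, $\lambda=1-\psi$ when $\psi\ge4/5$ and $\eta L\le1/4$.

**Theorem 4.1.** *Let (A.1)–(A.3) hold. For every time $\tau$,*

$$\mathbb E\Big[F(x_\tau)-\inf_{t\ge\tau}F(x_t)\,\Big|\,\xi_0,\dots,\xi_\tau\Big]\le\frac{\|r_\tau\|_1}{\lambda}+3\sqrt{\frac{\eta L}{2(1-\psi)}}\,\|r_\tau\|_2.$$

Our main application is logistic regression. An example $z$ is a feature vector multiplied by its label, and a batch $\xi=(z^{(1)},\dots,z^{(b)})$ has loss

$$f(x;\xi)=\frac1b\sum_{j=1}^b\ell(\langle x,z^{(j)}\rangle),\qquad \ell(y)=\log(1+e^{-y}).\tag{7}$$

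Let $m(x)=\operatorname{ess\,inf}\langle x,z\rangle$ denote the smallest margin.

**Theorem 4.2.** *Let (A.1)–(A.3) hold with $c=0$. Suppose that $\xi$ takes finitely many values, each with positive probability.*

*(i) Let $\theta_\circ=\big(2k/\lambda+6\sqrt{k\eta L/(2(1-\psi))}\big)^{-1}$. Almost surely on the event $\{\inf_tf(x_t)=0\}$,*

$$\min_\xi f(x_t;\xi)>\theta_\circ^2f(x_t)\qquad\text{for all large }t.$$

*(ii) Consider (7) on data $z_1,\dots,z_N\in\mathbb R^n$ with $N>n$. Suppose that, for each unit vector $w$ with $m(w)\ge0$, at most $n$ examples attain $m(w)$. Let a batch be either a uniform subset of size $b\le N-n$, or $b$ independent uniform draws with $b$ arbitrary. Then $\inf_tf(x_t)>0$ almost surely, from every starting point.*

The condition in (ii) holds when no $n+1$ examples lie on an affine hyperplane, and hence for Lebesgue-almost every data set.

To measure the floor, we let each batch consist of $b$ independent samples from a fixed distribution with the following properties.

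- **(B.1) Separability:** $\|z\|\le1$ and $\langle u,z\rangle\ge\gamma>0$ almost surely, for some unit vector $u$.
- **(B.2) Boundary mass:** There are $\kappa>0$ and $K\ge1$ such that, for all unit $w$ and all $0<y\le1$,
$$K^{-1}y^\kappa\le\mathbb P\big(\langle w,z\rangle\le m(w)+y\big)\le Ky^\kappa.$$

A density bounded above and below on a ball in $\mathbb R^n$ satisfies (B.2) with $\kappa=(n+1)/2$. Under (B.1), the loss (7) satisfies (A.1) and (A.2) with $L=1/4$. Set

$$\beta=b^{1/(1+\kappa)}.$$

**Theorem 4.3.** *Let (B.1), (B.2) and (A.3) hold. Fix the distribution and $x_0,k,\psi,\eta$. Let $b\to\infty$, allowing $c$ to depend on $b$.*

*(i) There is $a_2<\infty$ such that, if $c\le e^{-a_2\beta}$, then with probability $1-e^{-\Omega(\beta)}$,*

$$\inf_{t\ge0}f(x_t)\ge e^{-a_2\beta}.$$

*(ii) Suppose that $\psi\ge4/5$, $\eta_t=\eta\le1$ and $c\le1$. There is $a_1>0$ such that, with probability tending to one,*

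$$\inf_{t\ge0}f(x_t)\le e^{-a_1\beta}.$$

*If also $c\ge e^{-a_1\beta}$, then $f(x_t)\to0$ with probability tending to one.*

The scale $\beta$ comes from a competition between two times. At loss $e^{-\Lambda}$, halving the loss takes about $e^\Lambda$ steps. The loss is carried by a fraction of order $\Lambda^{-\kappa}$ of the data, so a batch that misses this fraction arrives after $\exp(\Theta(b\Lambda^{-\kappa}))$ steps. The exponents agree when $\Lambda\asymp\beta$. The main difficulty in (ii) is to control the coupled evolution of $x$ and $r$ over exponentially many steps, and over an infinite horizon when $c>0$.

## 5 An Exactly Solvable Classification Task

Let $z$ be uniform on the ball with radius $\zeta>0$ and center $(\gamma+\zeta)u$, where $\|u\|=1$, $\gamma>0$ and $\gamma+2\zeta\le1$. This models two classes that occupy opposite balls. Here $\kappa=(n+1)/2$, and a cap of height $y$ has mass asymptotic to $K_0y^\kappa$ as $y\to0$, where

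$$K_0=\frac{2^{(n-1)/2}V_{n-1}}{\kappa\,\zeta^\kappa V_n}$$

and $V_j$ is the volume of the unit ball in $\mathbb R^j$. For $0<\theta\le1$, define

$$J(\theta)=\sup_{p\ge0}\int_0^\infty\left(1-e^{-pe^{-y}}-\theta^2pe^{-y}\right)\kappa y^{\kappa-1}\,dy.\tag{8}$$

This is a continuous decreasing bijection from $(0,1]$ to $[0,\infty)$.

**Theorem 5.1.** *In this model, fix $x_0$, $c=0$, $\psi\in[4/5,1)$ and $\eta_t=\eta\le1$. Suppose that $\|u_i\|^2=1/k$ for every block. As $b\to\infty$,*

$$\frac{-\log\inf_tf(x_t)}{b^{2/(n+3)}}\longrightarrow a_*:=\left[K_0\gamma^\kappa J\!\left(\frac{1-\psi}{k}\right)\right]^{2/(n+3)}\qquad\text{in probability}.$$

*Without the condition on $u$, the left side is still at most $a_*+o(1)$ with probability tending to one.*

The condition on $u$ always holds for the scalar method. For VAV it holds when $u=(\pm1,\dots,\pm1)/\sqrt n$.

## 6 Discussion of the Results

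### 6.1 Interpretation

- **The collapse occurs in exact arithmetic.** It needs neither rounding errors nor nonconvexity. The theorems of [1] are not contradicted, but their positive lower bound on $f+c$ cannot simply be dropped from a convergence theory for VAV.
- **The learning rate does not determine the floor.** The constant $a_*$ is the same for all fixed $\eta\le1$.
- **Vectorization improves the constant.** In Theorem 5.1, passing from $k=1$ to $k=n\ge2$ strictly increases $a_*$. The power of $b$ is unchanged.

### 6.2 Considerations for Implementation

- **Batch size and shift:** Under the hypotheses of Theorem 4.3(ii) with $c=0$, reaching a small loss $\varepsilon$ takes a batch of order $(\log(1/\varepsilon))^{1+\kappa}$. A shift as small as $e^{-a_1\beta}$ removes the floor with high probability.
- **Scope:** The constants depend on the distribution, including its dimension, and the bounds concern the loss rather than the classification error. We do not treat random reshuffling or the scheduler of [1], whose learning rate depends on the current batch.

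## 7 Conclusion

Relaxation keeps $r$ below every shifted root loss seen so far, and dissipation turns the size of $r$ into a limit on future progress. For separable logistic regression, these two properties produce a loss floor that SGD does not have. Under our distributional and parameter assumptions, the lower tail of the mini-batch loss determines both that floor and the shift needed to remove it.

## Appendix A. Theoretical Analysis

Write $f_t=f(x_t)$, $\tilde f_t=f(x_t;\xi_t)$ and $F_t=F(x_t)$. The symbols $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\xi_0,\dots,\xi_{t-1}$. These batches determine $x_t$, $s_t$ and $\eta_t$.

### A.1 The Auxiliary Variable Limits Future Progress

We first verify the claims about $\lambda$. The lower bound follows from $\sqrt{1+2\psi q}\le1+\psi q$, and the upper bound from letting $q\to0$. Also,

$$(1+q)^2\big(1-(1-\psi)q\big)^2-(1+2\psi q)=q^2\left[(\psi-(1-\psi)q)^2-2(1-\psi)\right].$$

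For $\psi\ge4/5$ and $q\le1/4$ the bracket is at least $9/16-2/5>0$. Hence $\lambda=1-\psi$ in that range.

**Proof of Theorem 4.1.** A positive $L$-smooth function $g$ satisfies the standard bound $\|\nabla g\|^2\le2Lg$. Thus $q_{t,i}\le\eta L$, and $F$ is $\sqrt{L/2}$-Lipschitz. By (5),

$$\sum_{t\ge\tau}\|\Delta_t\|^2\le Q^2:=\frac{\eta\|r_\tau\|_2^2}{1-\psi}.\tag{9}$$

*Stage I: The first-order terms.* Let $Y_t=\langle\nabla F(x_t),\Delta_t\rangle$ and take $t>\tau$. Unbiasedness and Cauchy–Schwarz give

$$\|\nabla_if(x_t)\|^2\le\mathbb E_t\!\left[\frac{\|G_{t,i}\|^2}{\tilde F_t^2}\right]\mathbb E_t[\tilde F_t^2]=\frac{2F_t^2}{\eta_t}\mathbb E_tq_{t,i}.$$

So $\|\nabla_iF(x_t)\|\le(\mathbb E_tq_{t,i}/(2\eta_t))^{1/2}$. By (3), $\|\Delta_{t,i}\|\le s_{t,i}(2\eta_tq_{t,i})^{1/2}$. Multiplying these bounds and using Jensen's inequality gives

$$\mathbb E_t|Y_t|\le\sum_is_{t,i}\,\mathbb E_tq_{t,i}.$$

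By (3) and (6), $\lambda s_{t,i}q_{t,i}\le s_{t,i}-s_{t+1,i}$. Since $s_{\tau+1,i}\le r_{\tau,i}$, summation yields

$$\mathbb E_{\tau+1}\sum_{t>\tau}|Y_t|\le\|r_\tau\|_1/\lambda.\tag{10}$$

*Stage II: The remaining terms.* Smoothness of $f$ and the Lipschitz bound on $F$ give

$$F_t-F_{t+1}=\frac{f_t-f_{t+1}+(F_t-F_{t+1})^2}{2F_t}\le|Y_t|+\frac{L\|\Delta_t\|^2}{2F_t}.\tag{11}$$

Put $B=\sqrt{L/2}\,Q$. Until $F_t$ first falls below $B$, the last terms in (11) sum to at most $LQ^2/(2B)=B$. After that time, $F$ can fall by at most another $B$. Finally, $|Y_\tau|\le B$. Therefore

$$F_\tau-\inf_{t\ge\tau}F_t\le\sum_{t>\tau}|Y_t|+3B,$$

and (10) completes the proof. ∎

By conditioning on its value, $\tau$ may also be a stopping time at which the batch $\xi_\tau$ has been observed.

### A.2 Failure on Finite Data Sets

**Proof of Theorem 4.2.** (i) Let $\mathcal E=\{\inf_tf_t>0\}$, and let $p_0>0$ be the smallest probability of a batch. If $\tilde f_t\le\theta_\circ^2f_t$, then every $r_{t,i}\le\theta_\circ F_t$, so the bound in Theorem 4.1 is at most $F_t/2$. By Markov's inequality, $\inf_{j\ge t}F_j\ge F_t/4$ with conditional probability at least $1/3$.

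Hence $\mathbb P_t(\mathcal E)\ge p_0/3$ whenever $\min_\xi f(x_t;\xi)\le\theta_\circ^2f_t$. By Lévy's zero–one law, $\mathbb P_t(\mathcal E)\to0$ almost surely outside $\mathcal E$. This proves (i).

(ii) On the compact set of unit vectors with $m(w)\ge0$, the gap between the smallest and the $(n+1)$-st smallest margins is continuous and positive. Let $g>0$ be a lower bound for it.

If $f(x)$ is small, all margins are positive and $\|x\|$ is large. Some batch $\xi$ avoids the $n$ examples with the smallest margins. Since $e^{-y}/2\le\ell(y)\le e^{-y}$ for $y\ge0$,

$$f(x;\xi)\le e^{-m(x)-g\|x\|}\le2Ne^{-g\|x\|}f(x)\le\theta_\circ^2f(x)$$

once $f(x)$ is small enough. On $\{\inf_tf_t=0\}$ this happens at infinitely many iterates. By (i), that event has probability zero. ∎

### A.3 Estimates for the Logistic Loss

Assume (B.1) and (B.2) from now on. Define

$$\Lambda(x)=-\log f(x),\qquad R(x)=1+\|x\|,\qquad\bar\ell(x)=\ell(m(x)).$$

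A subscript $t$ means evaluation at $x_t$. We have $|\ell'|=1-e^{-\ell}$, which lies between $\ell/(1+\ell)$ and $\min\{1,\ell\}$, and $0\le\ell''\le\ell$. Hence $\log f$ and $\log(f+c)$ have gradients and Hessians of norm at most one, and $\Lambda\le R$. Moreover,

$$\|G_t\|\le\min\{1,\tilde f_t\},\qquad\|\Delta_t\|\le\eta\|G_t\|,\qquad q_{t,i}\le\eta\tilde f_t/2.\tag{12}$$

Taking the inner product with $u$, as in the usual margin argument [10], gives

$$\frac{\gamma f}{1+\bar\ell}\le\|\nabla f\|\le f.\tag{13}$$

By (B.2), $\mathbb P(\langle x,z\rangle\le m(x)+y)\ge K^{-1}(y/R)^\kappa$ for $0<y\le R$. On this event the loss is at least $\bar\ell/e$ if $y=1$, and at least $\bar\ell/2$ if $y=\bar\ell/2\le R$. Thus

$$\bar\ell\le eKR^\kappa f,\qquad\bar\ell\le2(KR^\kappa f)^{1/(1+\kappa)}.\tag{14}$$

The probability of an easy batch is $\pi(x,\theta)=\mathbb P\big(f(x;\xi)\le\theta^2f(x)\big)$.

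**Lemma A.1.** *For each $\theta\in(0,1)$ there is $C_\theta$, independent of $b$ and $x$, such that*

$$\pi(x,\theta)\le\exp(-bR^{-\kappa}/C_\theta).$$

*If $f(x)\le1/C_\theta$, then also*

$$\pi(x,\theta)\ge\tfrac12\exp\big(-C_\theta b(\|x\|^{-\kappa}+f(x))\big).$$

**Proof.** The sample losses lie in $[0,\bar\ell]$. The multiplicative Chernoff bound gives $\pi\le\exp(-(1-\theta^2)^2bf/(2\bar\ell))$, and (14) gives the first claim.

For the second, put $y_0=\max\{m(x),0\}$ and $\Phi(y)=\mathbb P(\langle x,z\rangle\le y_0+y)$. We have

$$\Phi(y)\le K^2y^\kappa\Phi(1)\qquad(y\ge1).$$

If $y_0-m(x)+1\le\|x\|$, this follows from the two bounds in (B.2), since the upper one holds trivially for widths above one. Otherwise it follows from $\Phi(1)\ge1/K$.

Also $f\ge e^{-y_0-1}\Phi(1)/2$. For a large integer $j_0$ depending only on $K,\kappa,\theta$, we therefore get

$$\mathbb E\big[\ell(\langle x,z\rangle)\mathbf 1\{\langle x,z\rangle>y_0+j_0\}\big]\le2eK^2f\sum_{j\ge j_0}(j+1)^\kappa e^{-j}\le\frac{\theta^2f}4.$$

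Now $\Phi(1)\le K\|x\|^{-\kappa}$ if $m(x)\ge0$, and $\Phi(1)\le2ef$ otherwise. Thus $\Phi(j_0)\le C(\|x\|^{-\kappa}+f)$. This is at most $1/2$ for small $f$, because $\|x\|\ge\Lambda-1$.

With probability at least $e^{-2b\Phi(j_0)}$, all $b$ margins exceed $y_0+j_0$. Conditionally on this event, the mean batch loss is at most $\theta^2f/2$. Markov's inequality finishes the proof. ∎

### A.4 A Lower Bound for the Loss

**Lemma A.2.** *Assume (A.3). Fix $0<\theta<\lambda/k$ and $0<a<a'$. Suppose that, for all large $\beta$, we have $c\le e^{-a'\beta}$ and*

$$\pi(x,\theta)\ge f(x)\qquad\text{whenever }a\beta\le\Lambda(x)\le a'\beta.$$

*Then $\mathbb P(\sup_t\Lambda_t>a'\beta)\le e^{-\Omega(\beta)}$.*

**Proof.** Choose $\nu\in(0,1)$ with $\nu^2>k\theta/\lambda$, and let $C_1=3\eta+\log(2/(1-\nu)^2)$. Consider an interval $I=(\alpha,\alpha+C_1]$ contained in $[a\beta,(a+a')\beta/2]$. For large $\beta$ we have $\Lambda_0\le\alpha$, and $c=o(f)$ uniformly when $\Lambda\in I$.

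Condition on $\Lambda_t$ exceeding $\alpha$ at some time, and on the batches drawn before the first such time. We show that $\sup_t\Lambda_t\le\alpha+C_1$ with conditional probability at least $(1-\nu)/2$.

*Stage I: An easy batch arrives before much progress is made.* Let $\tau\le\infty$ be the first time with $\Lambda_\tau\in I$ and $\tilde f_\tau\le\theta^2f_\tau$. Put

$$\Sigma=\sum_{t\le\tau}\mathbf 1\{\Lambda_t\in I\}\|\Delta_t\|.$$

When $\Lambda_t\in I$, (12) gives $\mathbb E_t\|\Delta_t\|\le\eta f_t\le\eta\pi(x_t,\theta)$. The event $\{t\le\tau\}$ is determined before batch $t$. Hence $\mathbb E\Sigma\le\eta\,\mathbb P(\tau<\infty)\le\eta$, and $\Sigma\le2\eta$ with probability at least $1/2$.

The function $\Lambda$ is $1$-Lipschitz, and each upward crossing of $\alpha$ overshoots by at most $\eta$. So $\Sigma\le2\eta$ implies $\Lambda_t\le\alpha+3\eta$ for all $t\le\tau$. If $\tau=\infty$, this is the desired bound.

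*Stage II: The easy batch ends progress.* Suppose that $\tau<\infty$ and $\Sigma\le2\eta$. This event is determined by $\xi_0,\dots,\xi_\tau$. We have $r_{\tau,i}\le(\theta+o(1))F_\tau=o(1)$, so $Q=o(1)$ in (9).

Since $\log F$ is $\frac12$-Lipschitz, $F_t-F_{t+1}\le F_tQ/2$ for $t\ge\tau$. Convexity gives $f_t-f_{t+1}\le2F_t|Y_t|$. The identity in (11) then yields

$$(1-Q/4)(F_t-F_{t+1})_+\le|Y_t|.$$

Use the first bound at $t=\tau$, and the last one together with (10) for $t>\tau$. This gives

$$\mathbb E_{\tau+1}\Big[F_\tau-\inf_{t\ge\tau}F_t\Big]\le(k\theta/\lambda+o(1))F_\tau\le\nu^2F_\tau.$$

With conditional probability at least $1-\nu$, all later iterates therefore satisfy $F_t\ge(1-\nu)F_\tau$. Since $c=o(f_\tau)$, they satisfy $f_t\ge(1-\nu)^2f_\tau/2$, and hence $\Lambda_t\le\alpha+C_1$.

We have proved

$$\mathbb P\big(\sup_t\Lambda_t>\alpha+C_1\big)\le\frac{1+\nu}2\,\mathbb P\big(\sup_t\Lambda_t>\alpha\big).$$

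Applying this to $\Omega(\beta)$ consecutive intervals proves the lemma. ∎

**Proof of Theorem 4.3(i).** Take $\theta=\lambda/(2k)$. If $\Lambda(x)\ge a\beta$ and $\beta$ is large, then $\|x\|\ge a\beta/2$ and $bf(x)=o(1)$. Lemma A.1 gives

$$\pi(x,\theta)\ge\tfrac13\exp\big(-C_\theta(2/a)^\kappa\beta\big)\ge e^{-a\beta}\ge f(x)$$

for a sufficiently large constant $a$. Apply Lemma A.2 with $a'=a_2=2a$. ∎

This proof uses only $b\le\beta^{1+\kappa}$ and $\beta\to\infty$. The same floor therefore holds for all smaller batch sizes.

### A.5 A Matching Upper Bound

In the rest of the appendix, $\psi\ge4/5$, $\eta_t=\eta\le1$ and $0\le c\le1$. Every $o(1)$ is bounded by a deterministic sequence that tends to zero as $b\to\infty$, uniformly in the time indices. Put

$$v_t=-\frac{\nabla f(x_t)}{f_t},\qquad h_t=\eta f_t,\qquad\chi_t=\frac{f_t}{f_t+c},\qquad\rho_{t,i}=\min\Big\{1,\frac{s_{t,i}}{F_t}\Big\}.$$

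Let $D_t$ be the diagonal matrix that multiplies block $i$ by $\rho_{t,i}$, and let

$$X_{t,i}=\log\frac{s_{t+1,i}}{r_{t,i}}+\log\frac{F_t}{F_{t+1}}.$$

By (3), $s_{t+1,i}/F_{t+1}=\min\{s_{t,i}/F_t,\tilde F_t/F_t\}e^{X_{t,i}}$. This is a recursion of Lindley type [14]. For $t>T$ it unrolls to

$$\frac{s_{t,i}}{F_t}=\min\left\{\frac{s_{T,i}}{F_T}e^{X_{T,i}+\dots+X_{t-1,i}},\ \min_{T\le j<t}\frac{\tilde F_j}{F_j}e^{X_{j,i}+\dots+X_{t-1,i}}\right\}.\tag{15}$$

The next lemma replaces the increments by their averages for as long as the ratios stay bounded below.

**Lemma A.3.** *Fix $\theta_0\in(0,1)$ and put $\mu=\theta_0\gamma^2/2$. There are a constant $A$ and deterministic times $T=T_b$ with the following property for every fixed $a>0$.*

*Let $H_t=\sum_{T\le j<t}h_j$. Let $\sigma\le\infty$ be the first $t\ge T$ at which either $\min_i\rho_{t,i}<\theta_0$, or both $c<e^{-a\beta}$ and $\Lambda_t\ge a\beta$. With probability tending to one, $\rho_{T,i}=1-o(1)$, $f_T=o(1)$, $R_T=o(\beta)$, and for all finite $T\le t\le t'\le\sigma$,*

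$$\Lambda_t\ge\Lambda_T-1+\mu H_t,\qquad R_t\le A\Lambda_t,\tag{16}$$

$$x_{t'}-x_t=\sum_{t\le j<t'}h_j\big(D_jv_j+o(1)\big)+o(1),\tag{17}$$

$$\Lambda_{t'}-\Lambda_t=\sum_{t\le j<t'}h_j\big(\langle v_j,D_jv_j\rangle+o(1)\big)+o(1),\tag{18}$$

$$\sum_{t\le j<t'}X_{j,i}\ge\frac12\sum_{t\le j<t'}h_j\chi_j\big(\langle v_j,D_jv_j\rangle-(1-\psi)\|v_{j,i}\|^2-o(1)\big)-o(1).\tag{19}$$

Whenever $f_T=o(1)$ and (16) holds, (13) and (14) also give

$$\bar\ell_t\le e^{-\Lambda_t/2}=o(1),\qquad h_t=o(1),\qquad\gamma-o(1)\le\|v_t\|\le1.\tag{20}$$

**Proof.** *Stage I: The initial steps.* First consider the full-batch iteration. If all $r_{t,i}=F_t$, then $\frac14$-smoothness and (3) give

$$f_t-f_{t+1}\ge\frac74F_t^2\sum_i\frac{q_{t,i}}{1+q_{t,i}},\qquad
F_t^2-s_{t+1,i}^2=F_t^2\,\frac{q_{t,i}(2-2\psi+q_{t,i})}{(1+q_{t,i})^2}\le\frac{F_t^2q_{t,i}}{1+q_{t,i}}.$$

So $s_{t+1,i}\ge F_{t+1}$, and by induction $r_{t,i}=F_t$ for all $t$. Since $q_{t,i}\le1/4$, the first inequality and (13) imply

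$$f_t-f_{t+1}\ge\frac\eta2\|\nabla f(x_t)\|^2,\qquad\Lambda_{t+1}-\Lambda_t\ge\frac{\gamma\|\Delta_t\|}{2(1+\bar\ell_t)}.\tag{21}$$

Let $R_t^*=\max_{j\le t}R_j$. The second bounds in (14) and (21) give

$$R_t^*\le R_0+C(R_t^*)^{\kappa/(1+\kappa)}(\Lambda_t-\Lambda_0),$$

so $R_t^*\le C(1+\Lambda_t-\Lambda_0)^{1+\kappa}$. The first bound in (14) now shows that $\bar\ell_t$ is bounded. Returning to (21) and (13), we obtain $f_t\le C/t$ and $R_t\le C(1+\Lambda_t-\Lambda_0)$. These constants are uniform in $c$.

The update is continuous in the state, the observed loss, the observed gradient and $c\in[0,1]$. The observations have variance $O(1/b)$ on bounded sets. So for each fixed $t\ge1$, the difference between the mini-batch and full-batch values of $(x_t,\log s_t)$ tends to zero in probability, uniformly in $c$.

The same then holds along a sufficiently slowly growing sequence $T_b\to\infty$ with $T_b\le\log b$. With probability tending to one,

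$$\rho_{T,i}=1-o(1),\qquad f_T\le C/T,\qquad R_T\le A_0\Lambda_T$$

for a constant $A_0$. Also $R_T\le R_0+T=o(\beta)$. Condition on such an initial segment, and put $A=A_0+2/\mu+1$.

*Stage II: One-step averages.* Let $\sigma'$ be the minimum of $\sigma$ and the first $t\ge T$ at which (16) fails. Before $\sigma'$, (20) holds, and

$$\sum_{T\le t<\sigma'}h_te^{-\Lambda_t/6}\le e^{-(\Lambda_T-1)/6}\sum_{T\le t<\sigma'}h_te^{-\mu H_t/6}=o(1).\tag{22}$$

Fix such a $t$ and put $W=\tilde f_t/f_t$. The factor multiplying $-\eta G_{t,i}$ in (3) is $\min\{1,s_{t,i}/\tilde F_t\}/(1+q_{t,i})$. It differs from $\rho_{t,i}$ by at most

$$\frac{|\tilde F_t-F_t|}{\max\{\tilde F_t,F_t\}}+q_{t,i}\le\chi_t|W-1|+\bar\ell_t.$$

Using $\|G_t\|/f_t\le W$, we obtain

$$\|\mathbb E_t\Delta_t-h_tD_tv_t\|\le h_t\,\mathbb E_t\big[W(\chi_t|W-1|+\bar\ell_t)\big],$$

$$q_{t,i}=\frac{h_t\chi_t}2\,\frac{\|G_{t,i}/f_t\|^2}{\chi_tW+1-\chi_t}\le\frac{h_t\chi_t}2\big(\|G_{t,i}/f_t\|^2+W|W-1|\big).$$

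There are two cases.

- If $\Lambda_t\le3a\beta$, then $W$ and $G_t/f_t$ have total variance at most $\bar\ell_t/(bf_t)\le eKR_t^\kappa/b=O(1/\beta)$. So $\mathbb E_t[W|W-1|]=o(1)$ and $\mathbb E_t\|G_{t,i}/f_t\|^2=\|v_{t,i}\|^2+o(1)$.
- If $\Lambda_t>3a\beta$, then $t<\sigma$ forces $c\ge e^{-a\beta}$, so $\bar\ell_t/c\le e^{-\Lambda_t/6}$. Hence $\chi_t|W-1|\le e^{-\Lambda_t/6}$ and $\mathbb E_tq_{t,i}\le\eta\,\mathbb E_t\tilde f_t^2/(2c)\le h_te^{-\Lambda_t/6}$.

In both cases,

$$\mathbb E_t\Delta_t=h_t(D_tv_t+o(1)),\qquad\mathbb E_tq_{t,i}\le\frac{h_t\chi_t}2\big(\|v_{t,i}\|^2+o(1)\big)+h_te^{-\Lambda_t/6}.\tag{23}$$

*Stage III: Fluctuations.* Taylor's formula and (12) give

$$\Lambda_{t+1}-\Lambda_t=\langle v_t,\Delta_t\rangle+O(\tilde f_t^2),\qquad X_{t,i}=\frac{\chi_t}2\langle v_t,\Delta_t\rangle-(1-\psi)q_{t,i}+O(\tilde f_t^2).$$

Since $\mathbb E_t\tilde f_t^2\le f_t\bar\ell_t$, (20) and (22) imply $\mathbb E\sum_{T\le t<\sigma'}\tilde f_t^2=o(1)$. This controls the sum of all the remainders.

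Each of $\Delta_t$, $\langle v_t,\Delta_t\rangle$, $\chi_t\langle v_t,\Delta_t\rangle$ and $q_{t,i}$ has norm at most $\tilde f_t$. Subtract their conditional means and sum from $T$ up to $\sigma'$. By Doob's $L^2$ inequality, the resulting martingales are uniformly $o(1)$ with probability tending to one. Together with (22) and (23), this proves (17)–(19) up to and including $\sigma'$.

For finite $t\le\sigma'$, (18) now gives $\Lambda_t\ge\Lambda_T+(2\mu-o(1))H_t-o(1)$. Then (17) gives

$$R_t\le A_0\Lambda_T+2H_t+1\le A\Lambda_t.$$

So (16) cannot fail at $\sigma'$, and $\sigma'=\sigma$. ∎

On the event in Lemma A.3, $\sigma=\infty$ implies $f_t\to0$. Indeed, either $\sum_tf_t<\infty$, or $H_t\to\infty$ and (16) applies.

**Proof of Theorem 4.3(ii).** Apply Lemma A.3 with $\theta_0=1/4$. Choose $a=a_1$ so small that $(Aa)^{-\kappa}/C_{1/2}\ge3a$.

Since $1-\psi\le1/5$, the bracket in (19) is at least $\|v_j\|^2/20-o(1)>0$. By (15), the ratios stay above $1/2-o(1)$ up to and including time $\sigma$, unless some $t\in[T,\sigma)$ has $\tilde F_t\le F_t/2$.

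Such a step requires $\tilde f_t\le f_t/4$ and $f_t\ge3c$. It therefore has $\Lambda_t\le a\beta$: this follows from $f_t\ge3c$ if $c\ge e^{-a\beta}$, and from $t<\sigma$ otherwise. So $x_t$ lies in

$$\mathcal S=\{x:R(x)\le A\Lambda(x)\le Aa\beta\}.$$

On $\mathcal S$, Lemma A.1 gives $\pi(x,1/2)\le e^{-3a\beta}$. With probability at least $1-e^{-a\beta}$, no such step occurs during the first $\lfloor e^{2a\beta}\rfloor$ visits to $\mathcal S$ from time $T$ on.

Each visit before $\sigma$ has $h_t\ge\eta e^{-a\beta}$ and, by (16), $H_t\le a\beta/\mu$. There are therefore only $O(\beta e^{a\beta})$ of them. Hence, with probability tending to one, $\sigma$ is not caused by a small ratio. Either $\Lambda_\sigma\ge a\beta$, or $\sigma=\infty$ and $f_t\to0$. When $c\ge e^{-a\beta}$, the stopping rule leaves only the second possibility. ∎

### A.6 The Exact Constant

We now take $c=0$ and the distribution of Section 5. For unit $w$,

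$$m(w)=\gamma-\tfrac12(\gamma+\zeta)\|w-u\|^2.\tag{24}$$

The function $J$ is convex in $\theta^2$, vanishes at $\theta=1$, and is positive for $\theta<1$. The integral $\int_0^\infty(1-e^{-pe^{-y}})\kappa y^{\kappa-1}dy$ tends to infinity sublinearly in $p$. So $J$ is finite on $(0,1]$ and $J(0+)=\infty$. These facts give the properties stated after (8).

**Lemma A.4.** *Suppose that $\|x\|/\beta$ and $\Lambda(x)/\beta$ lie in a fixed compact subset of $(0,\infty)$, and that $\theta$ lies in a fixed compact subset of $(0,1]$. Then, uniformly,*

$$\Lambda(x)=m(x)+O(\log\beta),\qquad-\log\pi(x,\theta)=K_0b\|x\|^{-\kappa}\big(J(\theta)+o(1)\big),$$

$$-\nabla f(x)/f(x)=(\gamma+\zeta)u-\zeta x/\|x\|+o(1).$$

**Proof.** By (14), $\bar\ell\to0$ and $f\le\bar\ell\le eKR^\kappa f$. This gives the first claim. It also shows that both $\ell$ and $|\ell'|$ equal $(1+o(1))e^{-m(x)-U}$ uniformly in $z$, where $U=\langle x,z\rangle-m(x)\ge0$.

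Put $M=K_0b\|x\|^{-\kappa}\asymp\beta$ and $S=\sum_{j=1}^be^{-U_j}$. We have $\|x\|^\kappa\,\mathbb P(U\le y)\to K_0y^\kappa$, with upper bound $Ky^\kappa$. Integration by parts and dominated convergence give, for every real $p$,

$$\frac1M\log\mathbb Ee^{pS}\to\phi(p):=\int_0^\infty(e^{pe^{-y}}-1)\kappa y^{\kappa-1}dy,\qquad\frac{\mathbb ES}M\to\phi'(0).$$

The Gärtner–Ellis theorem [15, Theorem 2.3.6] states that, when this limit is finite and differentiable on $\mathbb R$, the variables $S/M$ satisfy a large deviation principle with speed $M$ and rate the Legendre transform $\phi^*$. Here $\phi^*(\theta^2\phi'(0))=J(\theta)$, and $f(x;\xi)/f(x)=(1+o(1))S/\mathbb ES$. Continuity and monotonicity of $J$ give the second claim along every admissible sequence of points $x$ and levels $\theta$, and hence uniformly.

For the third claim, fix $y>0$. Examples with $U>y\|x\|$ carry a fraction $O(R^\kappa e^{-y\|x\|})=o(1)$ of the loss. The remaining examples form a cap of diameter $O(\sqrt y)$ containing $(\gamma+\zeta)u-\zeta x/\|x\|$. Let $b\to\infty$ and then $y\to0$. ∎

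**Proof of Theorem 5.1.** Put $\theta_*=(1-\psi)/k=\lambda/k$.

*Stage I: The exponent is at most $a_*$.* Let $a'>a>a_*$. Choose $\theta<\theta_*$ with $K_0\gamma^\kappa J(\theta)<a^{1+\kappa}$, and suppose that $a\beta\le\Lambda(x)\le a'\beta$.

If $\|x\|\ge C\beta$ for a sufficiently large constant $C$, Lemma A.1 gives $\pi(x,\theta)\ge f(x)$. Otherwise Lemma A.4 and (24) give $\gamma\|x\|\ge(a-o(1))\beta$, so

$$-\log\pi(x,\theta)\le\big(K_0\gamma^\kappa a^{-\kappa}J(\theta)+o(1)\big)\beta<a\beta\le\Lambda(x).$$

Lemma A.2 now shows that $\sup_t\Lambda_t\le a'\beta$ with probability tending to one. This stage does not use the condition on $u$.

*Stage II: The level set by easy batches.* Fix $0<a<a_*$, and define $\theta_a>\theta_*$ by $K_0\gamma^\kappa J(\theta_a)=a^{1+\kappa}$. Apply Lemma A.3 with some $\theta_0\in(\theta_*,\theta_a)$. On its event $\sigma$ is finite, since $\sigma=\infty$ would give $\Lambda_t\to\infty$. For $T\le t\le\sigma$ we have $H_t\le H^*:=(a\beta+1)/\mu$ and

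$$x_t\in\mathcal X:=\{x:R(x)\le A\Lambda(x),\ \Lambda(x)\le a\beta+1\}.$$

On $\mathcal X$, define $\vartheta(x)\in(0,1]$ by

$$J(\vartheta(x))=\frac{\Lambda(x)\|x\|^\kappa}{K_0b}.$$

Then $\vartheta\ge\vartheta_{\min}>0$, and $\log\vartheta$ is a uniformly continuous function of $(\Lambda/\beta,\|x\|/\beta)$. By (17) and (18), $\log\vartheta_t$ changes by $o(1)$ while $H_t$ increases by a bounded amount. We call this property slow variation.

Fix a small $\epsilon>0$. There is $\epsilon'>0$ such that, for large $b$ and all $x\in\mathcal X$,

$$\pi(x,e^{-\epsilon}\vartheta)\le e^{-\epsilon'\beta}f(x),\qquad\text{and}\qquad\pi(x,e^\epsilon\vartheta)\ge e^{\epsilon'\beta}f(x)\ \text{ if }e^\epsilon\vartheta<1.\tag{25}$$

To see this, take $\delta>0$ small. For $\|x\|\le\delta\beta$, the first bound follows from Lemma A.1, and $e^\epsilon\vartheta\ge1$. For $\|x\|>\delta\beta$, the value $\vartheta$ lies in a compact subset of $(0,1)$, and both bounds follow from Lemma A.4 and strict monotonicity of $J$.

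Sum the first bound over the times $t\ge T$ with $x_t\in\mathcal X$ and $H_t\le H^*$. The total is $O(\beta e^{-\epsilon'\beta})$. So, with probability tending to one,

$$\tilde F_t>e^{-\epsilon}\vartheta_tF_t\qquad(T\le t<\sigma).\tag{26}$$

Call step $t$ a *cut* if $x_t\notin\mathcal X$, or $e^\epsilon\vartheta_t\ge1$, or $\tilde F_t\le e^\epsilon\vartheta_tF_t$. By (25), its conditional probability is at least $\min\{1,e^{\epsilon'\beta}h_t\}$.

Divide $[0,H^*]$ into windows of length $\epsilon$. Along the steps whose $H_t$ lies in one window, the running product of the factors

$$\mathbf 1\{t\text{ is not a cut}\}\exp(e^{\epsilon'\beta}h_t)$$

is a supermartingale. The probability that these steps have $\sum h_t\ge\epsilon/2$ and contain no cut is therefore at most $\exp(-\epsilon e^{\epsilon'\beta}/2)$. There are $O(\beta)$ windows, and $h_t=o(1)$ before $\sigma$. So, with probability tending to one, every $t\le\sigma$ with $H_t>2\epsilon$ is preceded by a cut $j\ge T$ with $H_t-H_j\le2\epsilon$.

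*Stage III: All ratios follow this level.* On the intersection of these events, we prove by induction that

$$|\log\rho_{t,i}-\log\vartheta_t|\le3\epsilon\qquad(T\le t\le\sigma,\ 1\le i\le k).\tag{27}$$

At $t=T$, both $\rho_{T,i}$ and $\vartheta_T$ are $1-o(1)$. Suppose that (27) holds before time $t$. For $j<t$, the entries of $D_j$ then differ by a factor of at most $e^{6\epsilon}$, so (20) gives $\gamma\|D_jv_j\|\le e^{6\epsilon}\langle v_j,D_jv_j\rangle+o(1)$. By (17) and (18),

$$\gamma\|x_j\|\le e^{6\epsilon}\Lambda_j+o(\beta)\qquad(T\le j\le t).\tag{28}$$

We claim that the bracket in (19) is at least a constant $d>0$ for $T\le j<t$. There are two cases.

- If $\vartheta_j\ge1/2$, then all $\rho_{j,i}\ge1/4$, and the bracket is at least $\gamma^2/20-o(1)$.
- If $\vartheta_j<1/2$, then $\|x_j\|\asymp\Lambda_j\asymp\beta$. Lemma A.4, (24) and (28) give $\big\|x_j/\|x_j\|-u\big\|^2\le12\epsilon+o(1)$. The last claim of Lemma A.4 gives $v_j=\gamma u+O(\sqrt\epsilon)$. Since $\|u_i\|^2=1/k$, the bracket is at least $\gamma^2(\theta_0-\theta_*)-O(\sqrt\epsilon)$, which is positive for small $\epsilon$.

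Now (15), (19) and (26) give

$$\rho_{t,i}\ge(1-o(1))\min\Big\{1,\ \min_{T\le j<t}e^{-\epsilon}\vartheta_je^{d(H_t-H_j)/2}\Big\}\ge e^{-2\epsilon}\vartheta_t.$$

For the last inequality, a term with $H_t-H_j\ge(2/d)\log(1/\vartheta_{\min})$ is at least $e^{-\epsilon}$, and slow variation handles the other terms.

For the upper bound in (27), suppose first that $H_t\le2\epsilon$. Then $\vartheta_t=1-o(1)$ and $\rho_{t,i}\le1$. Otherwise take a cut $j<t$ with $H_t-H_j\le2\epsilon$. If $e^\epsilon\vartheta_j\ge1$, then $\rho_{t,i}\le e^\epsilon\vartheta_j$. If not, then $s_{t,i}\le\tilde F_j\le e^\epsilon\vartheta_jF_j$, and (18) gives $F_j/F_t\le e^{\epsilon+o(1)}$. In both cases slow variation yields $\rho_{t,i}\le e^{3\epsilon}\vartheta_t$. This proves (27).

Finally, (28) and $\Lambda_\sigma\le a\beta+1$ give $J(\vartheta_\sigma)\le e^{6\kappa\epsilon}J(\theta_a)+o(1)$. For sufficiently small $\epsilon$, (27) then implies $\rho_{\sigma,i}>\theta_0$ for all $i$. Thus $\Lambda_\sigma\ge a\beta$ with probability tending to one. Since $a<a_*$ was arbitrary, this and Stage I prove the theorem. ∎
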